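# Building Exact Evidence Factors from Multiple Control Groups and Other Overlapping Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparisons of one treated group with several control groups are dependent, so they are not evidence factors. Nesting the comparisons restores independence, but lets a bias in one control group invalidate the test that uses another. We show that neither defect is necessary. Consider independent matched sets, each with one treated unit and controls from $K$ groups, and any statistic that sums the scores of the treated units. A randomized algorithm splits this statistic into $K$ evidence factors for the hypothesis of no effect. The factors are exact in finite samples. Each has its own sensitivity parameter and remains valid however biased the other control groups may be. If the control groups are alike, scores are bounded, and a common sensitivity parameter is used, then each factor has the design sensitivity of the analysis that pools all controls, and their combination has its local power. With scores tuned to the alternative, the combination has the largest possible Bahadur slope. We then consider any $K$ within-set permutation comparisons with bounded scores, each either unbiased or biased without limit. A semidefinite inequality is shown to be necessary and sufficient for the existence of exact evidence factors with prescribed Pitman efficiencies. The algorithm for control groups attains the boundary of this region.

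**Keywords:** Causal inference; design sensitivity; evidence factors; multiple control groups; observational study; sensitivity analysis.

## 1 The need for independent evidence when comparisons share a treated group

### 1.1 Evidence factors from nested comparisons

Suppose that an observational study makes $K$ comparisons. Let $H_k$ assert that the treatment has no effect and that comparison $k$ is not too biased. We call $P$-values $P_1,\ldots,P_K$ *evidence factors* if, whenever $H_k$ is true for every $k$ in a set $S$,

$$E\,\psi(P_k:k\in S)\ \ge\ E\,\psi(U_k:k\in S) \tag{1}$$

for every bounded, coordinatewise nondecreasing $\psi$, where the $U_k$ are independent and uniform on $[0,1]$. Nothing is assumed about hypotheses outside $S$. So (1) says both that valid comparisons may be combined as if they came from unrelated studies, and that an invalid comparison does not invalidate the others. We use the word *exact* to stress that (1) holds at every sample size.

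The standard constructions nest the comparisons, so that each test conditions on whatever the earlier tests used; see Marden (1992) and Rosenbaum (2010, 2011, 2017). For methods of combination, see Karmakar, French and Small (2019) and Karmakar and Small (2020). With several instruments, Zhao et al. (2022) avoid choosing an order by balancing the blocks, obtaining approximate factors.

### 1.2 Control groups do not fit this pattern

Karmakar, Small and Rosenbaum (2019) give an approximation algorithm that builds matched sets from three or more groups. Their §6.2 distinguishes two uses of such a design. Evidence factors give independent tests, whereas control groups give dependent tests, which are to be conducted in order (Rosenbaum 2008).

Rosenbaum (2023) obtains two factors from two control groups by nesting. The treated group is compared with the first control group, and then these two groups together are compared with the second. The hypothesis behind the second factor therefore concerns both control groups. If the first group is biased, the second factor may reject even though the second group is flawless. One could instead divide the matched sets among the control groups in advance, but with matched triples this discards half of the controls.

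We show that the dependence can be removed without either drawback. Section 3 gives one exact factor per control group and shows that the power of the pooled analysis is retained. Section 4 shows that, with suitable scores, no valid test has a better exponential rate. Section 5 determines which efficiencies are attainable by evidence factors built from general within-set permutation comparisons. First, §2 illustrates the idea.

## 2 Motivating example: one matched set of crashes

Karmakar, Small and Rosenbaum (2019) match crashes from three eras, in which side airbags were standard, optional or unavailable. Regard the first era as treated and the others as two control groups. Imagine a matched triple whose outcome scores are 0, 1 and 5; these numbers are invented. With no effect and no bias, the treated score has mean 2 and variance $14/3$.

Give the treated unit a partner from the other side of the mean. If the treated score is 0 or 1, the partner is the unit scoring 5. If the treated score is 5, the partner is the unit scoring 0 with probability $2/3$, and otherwise the unit scoring 1. Hand the matched set to the control group that contains the partner, and to no other group.

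Now condition on the selected pair and on the group of the third unit. The only uncertainty left is which member of the pair is treated, and this involves just one control group. Suppose that group is unbiased. For the pair $\{0,5\}$, the treated score is 5 with probability $2/5$, so it has mean 2 and variance 6. For the pair $\{1,5\}$, it is 5 with probability $1/4$, so it has mean 2 and variance 3.

When both groups are unbiased, the two pairs occur with probabilities $5/9$ and $4/9$, so the average conditional variance is $14/3$. The triple has been reduced to a pair, yet the statistic, its mean and its average variance are unchanged.

## 3 Hypotheses, algorithm, and guarantees

### 3.1 Matched sets and biases

There are $I$ matched sets, regarded as fixed. Each contains one treated unit and $\rho_k\ge1$ units from control group $k$, for $k=1,\ldots,K$. Write $\rho=\sum\rho_k$, $N=1+\rho$ and $w_k=\rho_k/\rho$. Unit $j$ in set $i$ has response $R_{ij}$ and label $Z_{ij}\in\{0,1,\ldots,K\}$, where 0 means treated. The treated unit in set $i$ is $t_i$.

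We assume that, given all responses $\mathbf R$, the vectors $Z_i=(Z_{i1},\ldots,Z_{iN})$ are independent, with distributions $\pi_i$. Probabilities are conditional on $\mathbf R$ unless stated otherwise. Two assignments $z,z'$ are *$k$-neighbors* if they differ by exchanging the labels of the treated unit and one unit of group $k$. For $\Gamma_k\ge1$, the $k$th hypothesis is

$$H_k(\Gamma_k):\qquad \pi_i(z)\le\Gamma_k\,\pi_i(z')\quad\text{for all } i \text{ and all $k$-neighbors } z,z'. \tag{2}$$

This includes the familiar sensitivity model. Suppose that labels are drawn independently with probabilities proportional to $\exp(\alpha_{ig}+\gamma_g u_{ijg})$, where $\gamma_0=0$ and $0\le u_{ijg}\le1$, and are then conditioned on the composition of each set. Suppose also that a unit's response depends only on its own label, and is the same under labels 0 and $k$. Then $k$-neighbors produce the same responses, so (2) holds with $\Gamma_k=\exp|\gamma_k|$. The other control groups may have biases of any size, and may have effects of their own.

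### 3.2 Scores and the pooled analysis

Let $q_{ij}$ be scores computed from $\mathbf R$ without the labels. The pooled statistic is $T=\sum_i q_{it_i}$. Mean differences, stratified and aligned rank statistics, and the Mantel–Haenszel statistic have this form.

Choose $\Gamma_0\ge1$, also without using the labels. The *pivot* $\mu_i$ is the unique solution of

$$\Gamma_0\sum_j (q_{ij}-\mu_i)_+=\sum_j(\mu_i-q_{ij})_+ . \tag{3}$$

Write $a_{ij}=(q_{ij}-\mu_i)_+$, $b_{ij}=(\mu_i-q_{ij})_+$ and $A_i=\sum_j a_{ij}$, so that $\sum_j b_{ij}=\Gamma_0A_i$.

Give unit $j$ weight $\Gamma_0$ if $q_{ij}>\mu_i$ and weight 1 otherwise. Divide by the total weight $n_i$ to obtain probabilities $\bar p_{ij}$. If the treated unit is drawn with these probabilities, its score has mean $\mu_i$ and variance

$$\nu_i=\Big(\Gamma_0\sum_j a_{ij}^2+\sum_j b_{ij}^2\Big)\Big/n_i .$$

By (3), no weights in $[1,\Gamma_0]$ give a larger mean. The conventional large-sample sensitivity analysis at $\Gamma_0$ refers

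$$D=\frac{T-\sum_i\mu_i}{\sqrt{\sum_i\nu_i}}$$

to the Normal distribution $\Phi$; see Gastwirth, Krieger and Rosenbaum (2000). That analysis needs every control group to satisfy the bound on bias.

### 3.3 An algorithm that splits the pooled statistic

Steps 1 and 2 are carried out independently in each matched set.

**Step 1:** If $q_{it_i}>\mu_i$, select unit $j$ as partner with probability $b_{ij}/(\Gamma_0A_i)$. If $q_{it_i}<\mu_i$, select unit $j$ with probability $a_{ij}/A_i$. If $q_{it_i}=\mu_i$, the set is unused.

**Step 2:** Let $G_i$ be the control group of the partner, with $G_i=0$ for an unused set. Of the treated unit and its partner, call the one above the pivot $h_i$ and the one below it $l_i$. Write $a_i=a_{ih_i}$ and $b_i=b_{il_i}$. Set $W_i=1$ if $h_i$ is treated and $W_i=0$ otherwise.

**Step 3:** For each $k$, compute

$$T_k=\sum_{i:\,G_i=k}(q_{it_i}-\mu_i)=\sum_{i:\,G_i=k}\{a_iW_i-b_i(1-W_i)\}.$$

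Let $P_k$ be the probability that this sum would equal or exceed its observed value if the $W_i$ were replaced by independent Bernoulli variables with means

$$\lambda_i=\frac{\Gamma_k b_i}{\Gamma_k b_i+\Gamma_0 a_i}. \tag{4}$$

Finding the pivots and partners takes $O(IN\log N)$ operations. Step 3 is a tail probability for a weighted sum of independent binary variables, as in a sensitivity analysis for matched pairs. By construction,

$$T_1+\cdots+T_K=T-\sum_i\mu_i. \tag{5}$$

### 3.4 The $P$-values are evidence factors

Proposition 1 says that the algorithm produces $K$ exact evidence factors, although the partners were chosen by looking at both responses and labels.

Step 1 adapts the classical representation of a mean-zero distribution as a mixture of mean-zero two-point distributions, familiar from Skorokhod embedding; see Pinelis (2009), who also applies it to testing. Randomized conditioning events appear in Basse, Feller and Toulis (2019), and external randomization is used to divide information in Leiner et al. (2025). Rosenbaum (2025) reduces a block to its two extreme responses by conditioning, in order to increase design sensitivity. For untied triples with rank scores and $\Gamma_0=1$, Step 1 selects that same pair and needs no random numbers.

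**Proposition 1.** *For any scores, any $I$, and any $\Gamma_0,\Gamma_1,\ldots,\Gamma_K\ge1$, the $P$-values from Step 3 satisfy (1) for the hypotheses $H_k(\Gamma_k)$. This remains true if $T_k$ is replaced by any nondecreasing function of $(W_i:G_i=k)$, where the function may depend on $\mathbf R$, the selected pairs and the $G_i$.*

**Proof.** For a used set, let $C_i$ record $h_i$, $l_i$, $G_i$ and the labels of the other $N-2$ units. For an unused set, let $C_i=Z_i$. The sets are independent, and each record depends only on its own set. Hence the $W_i$ are independent given $\mathbf C=(C_1,\ldots,C_I)$.

Fix a record of positive probability with $G_i=k$. Exactly two assignments agree with it. In $z^h$, unit $h_i$ is treated and $l_i$ is in group $k$; in $z^l$, these roles are reversed. By Step 1, the two ways of producing the record have probabilities $\pi_i(z^h)b_i/(\Gamma_0A_i)$ and $\pi_i(z^l)a_i/A_i$. Therefore

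$$\Pr(W_i=1\mid\mathbf C)=\frac{\pi_i(z^h)\,b_i}{\pi_i(z^h)\,b_i+\Gamma_0\,\pi_i(z^l)\,a_i}. \tag{6}$$

The assignments $z^h$ and $z^l$ are $k$-neighbors. So $H_k(\Gamma_k)$ alone implies that (6) is at most $\lambda_i$, with equality if $\Gamma_k=1$.

Suppose that $H_k(\Gamma_k)$ holds for each $k\in S$. Given $\mathbf C$, the statistic for each such $k$ is stochastically no larger than its reference distribution, so $\Pr(P_k\le\alpha\mid\mathbf C)\le\alpha$ for all $\alpha$. Also, the $P_k$ are independent given $\mathbf C$, because they are functions of disjoint collections of the $W_i$. Given $\mathbf C$, they can therefore be coupled with independent uniform variables so that $P_k\ge U_k$ for all $k\in S$. This proves (1) conditionally, and averaging over $\mathbf C$ completes the proof. ■

Formula (6) holds under alternatives too. The other control groups influence which pairs are examined, but the chance that $W_i=1$ in a given pair depends on $\pi_i$ only through the odds of two $k$-neighbors.

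### 3.5 The power of the pooled analysis is retained

Say that the control groups are *alike* if $\pi_i(z)$ depends on $z$ only through the identity of the treated unit. This describes the situation in which the power of a sensitivity analysis is customarily evaluated, with a treatment effect and nothing to distinguish the control groups. The design sensitivity is the value of the sensitivity parameter at which the limiting power falls from 1 to 0; see Rosenbaum (2004).

Part (i) of Proposition 2 says that each single factor has the design sensitivity of the pooled analysis. Part (ii) says that the factors reproduce the pooled deviate under local alternatives. Write $D_k=\Phi^{-1}(1-P_k)$.

**Proposition 2.** *Suppose that the control groups are alike, that $\Gamma_0=\Gamma_1=\cdots=\Gamma_K$, and that the scores in each set have range at most a constant $M$. Let $I\to\infty$.*

*(i) Suppose that $(T-\sum\mu_i)/I\to\Delta$ in probability. Then $1-\Phi(D)$ and every $P_k$ tend in probability to 0 if $\Delta>0$, and to 1 if $\Delta<0$.*

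*(ii) Let $\epsilon_i=\sum_j|\Pr(t_i=j)-\bar p_{ij}|$. Suppose that $\sum\epsilon_i/I\to0$, that $\sum\nu_i/I\to\sigma^2>0$, and that $E(T-\sum\mu_i)/(\sigma\sqrt I)\to\delta$. Then $D_1,\ldots,D_K$ converge jointly to independent Normal variables with means $\delta\sqrt{w_k}$ and unit variances, and*

$$\sum_k\sqrt{w_k}\,D_k-D\to0\quad\text{in probability.}$$

**Proof.** Write $Y_i=q_{it_i}-\mu_i$, so $|Y_i|\le M$, and put $a_ib_i=0$ for an unused set. Step 1 ignores the labels of the controls. So, given the treated units and their partners, the $G_i$ of the used sets are independent with $\Pr(G_i=k)=w_k$. Because $\Gamma_k=\Gamma_0$, we have $\lambda_i=b_i/(a_i+b_i)$. The reference distribution of $T_k$ thus has mean zero and variance $V_k=\sum_{i:G_i=k}a_ib_i\le M^2I$.

(i) Given the treated units and partners, $T_k$ has mean $w_k\sum Y_i$ and variance at most $M^2I$. Hence $T_k/I\to w_k\Delta$. Chebyshev's inequality gives $P_k\le M^2I/T_k^2$ when $T_k>0$, and $1-P_k\le M^2I/T_k^2$ when $T_k<0$. The claim about $D$ follows from $\sum\nu_i\le M^2I$.

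(ii) If the treated unit were drawn from $\bar p_i$, then we would have $EY_i=0$, $EY_i^2=\nu_i$, and

$$E(a_ib_i)=\sum_h\frac{\Gamma_0a_{ih}}{n_i}\sum_l\frac{b_{il}^2}{\Gamma_0A_i}+\sum_l\frac{b_{il}}{n_i}\sum_h\frac{a_{ih}^2}{A_i}=\nu_i ,$$

where both sides are taken to be zero if $A_i=0$. Under the actual distribution, these three expectations change by at most $M\epsilon_i$, $M^2\epsilon_i$ and $M^2\epsilon_i$. It follows that $V_k/I\to w_k\sigma^2$ in probability.

The vectors with coordinates $Y_i1(G_i=k)$, $k=1,\ldots,K$, are independent and bounded, and their average covariance matrix tends to $\mathrm{diag}(w_k\sigma^2)$. Also, $ET_k/(\sigma\sqrt I)\to w_k\delta$. By the central limit theorem, the $T_k/\sqrt{V_k}$ have the stated joint limit.

The Berry–Esseen theorem, applied to the reference distribution, bounds $|P_k-1+\Phi(T_k/\sqrt{V_k})|$ by a constant times $M/\sqrt{V_k}$. Hence

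$$D_k=T_k/\sqrt{V_k}+o_p(1)=T_k/(\sigma\sqrt{w_kI})+o_p(1).$$

Multiply by $\sqrt{w_k}$, sum over $k$, and use (5). ■

## 4 Scores that give the best possible rate

### 4.1 Bahadur efficiency

For a fixed alternative, a sensitivity analysis may be judged by the limit of $-I^{-1}\log P$, which is half its Bahadur slope; see Rosenbaum (2015). Proposition 3 compares the evidence factors with every valid test, including tests that rely on all of the control groups at once.

Consider an alternative under which the matched sets are independent and identically distributed and the control groups are alike. Given its set's responses, unit $j$ is treated with probability $p_{ij}>0$. Fix $\Gamma_0=\cdots=\Gamma_K=\Gamma$, and define

$$p^*_{ij}=\min\{\max(p_{ij},c_i),\,\Gamma c_i\},\qquad f_{ij}=p_{ij}/p^*_{ij},$$

where $c_i$ is the smallest number for which $\sum_jp^*_{ij}=1$. It exists because this sum is continuous in $c_i$, equals 0 at $c_i=0$, and is at least 1 at $c_i=1/N$. The clipping is in the spirit of Huber's (1965) least favorable distributions.

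If $f_{ij}>1$ then $p^*_{ij}=\Gamma c_i$, and if $f_{ij}<1$ then $p^*_{ij}=c_i$. Since $\sum_jp^*_{ij}(f_{ij}-1)=0$, the scores $f_{ij}$ have pivot 1. Run Steps 1 and 2 with these scores. In Step 3, use the statistic $L_k=\prod_{i:G_i=k}f_{it_i}$. By Proposition 1, the resulting $P$-values are evidence factors whether or not the alternative was specified correctly.

Let $\mathcal J=E\log f_{it_i}$, averaging over responses as well as labels. The logarithm is integrable because $p_{ij}\le f_{ij}\le N\Gamma$.

**Proposition 3.** *Under this alternative, $-I^{-1}\log P_k\to w_k\mathcal J$ in probability, and Fisher's combination $P_F$ of $P_1,\ldots,P_K$ satisfies $-I^{-1}\log P_F\to\mathcal J$. Every $P$-value $P$ that is valid when all of the $H_k(\Gamma)$ hold satisfies $-I^{-1}\log P\le\mathcal J+o_p(1)$.*

**Proof.** Under its reference distribution, $L_k$ is a product of independent variables with mean 1. Markov's inequality gives $P_k\le1/L_k$, so by the law of large numbers

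$$-I^{-1}\log P_k\ge w_k\mathcal J+o_p(1). \tag{7}$$

The upper bound is the standard change of measure (Raghavachari 1970). Keep the distribution of the responses, draw the treated unit from $p_i^*$, and label the controls at random. This distribution satisfies every $H_k(\Gamma)$, and the likelihood ratio of the alternative to it is $L=\prod_if_{it_i}$. For $\eta>0$, under the alternative,

$$\Pr\{P\le e^{-I(\mathcal J+2\eta)}\}\le\Pr\{L>e^{I(\mathcal J+\eta)}\}+e^{I(\mathcal J+\eta)}e^{-I(\mathcal J+2\eta)}\to0 .$$

By Proposition 1, this bound applies to $P_F$. With $y=-\sum\log P_k$, we have $P_F=e^{-y}\sum_{r<K}y^r/r!$, so $-\log P_F=y-O\{\log(1+y)\}$. Hence $y/I\le\mathcal J+o_p(1)$. Together with (7) and $\sum w_k=1$, this gives all the stated limits. ■

### 4.2 A version without random numbers

Let $f_{ij}$ be any positive scores with pivot 1 at $\Gamma$. Let $\omega_{ik}$ be the probability that Step 1 selects a partner from group $k$, given the observed labels, and define

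$$\widetilde L_k=\prod_i f_{it_i}^{\,\omega_{ik}} .$$

These quantities involve no randomization, and their product is $\prod_if_{it_i}$.

Suppose that $H_k(\Gamma)$ holds for $k\in S$. Since $\log\widetilde L_k=E(\log L_k\mid\mathbf Z)$, Jensen's inequality and (6) give

$$E\prod_{k\in S}\widetilde L_k\le E\prod_{k\in S}L_k\le1.$$

So $\min(1,\,1/\prod_{k\in S}\widetilde L_k)$ is a valid $P$-value for the groups in $S$, whatever the biases in the others. In the setting of Proposition 3, $I^{-1}\log\widetilde L_k\to w_k\mathcal J$, so the exponential rates are unchanged. The cost is the conservatism of Markov's inequality.

## 5 Which efficiencies can evidence factors have?

### 5.1 General permutation comparisons

We now drop the structure of §3.1. The assignments $Z_i$ are independent and take values in finite sets $\Omega_i$. Comparison $k$ partitions each $\Omega_i$ into *$k$-cells*, and $H_k$ says that each $\pi_i$ is constant on each $k$-cell. For control groups, a $k$-cell is an assignment together with its $k$-neighbors, and $H_k$ is $H_k(1)$. For several instruments, a $k$-cell consists of the assignments obtained by permuting instrument $k$ among units that agree on the other instruments. No relation among the $K$ partitions is assumed.

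Let $x_i:\Omega_i\to\mathbb R^K$ be uniformly bounded scores whose $k$th coordinate sums to zero over every $k$-cell. The ordinary test of $H_k$ uses the $k$th coordinate of $X=I^{-1/2}\sum_i x_i(Z_i)$. When every $\pi_i$ is uniform, $X$ has covariance matrix $\Sigma_I$. Assume that $\Sigma_I\to\Sigma$, where $\Sigma$ has unit diagonal.

The local alternatives are $\pi_i(z)\propto\exp\{I^{-1/2}\theta^Tx_i(z)\}$ for $\theta\in\mathbb R^K$. Their log likelihood ratio to the uniform distribution is $\theta^TX-\theta^T\Sigma\theta/2+o(1)$. So they are contiguous to it, and under them $X$ is asymptotically Normal with mean $\Sigma\theta$ and covariance $\Sigma$.

A sequence of evidence factors has *efficiencies* $e_1,\ldots,e_K\in[0,1]$ if, for every $\theta$ and $k$, the deviate $D_k=\Phi^{-1}(1-P_k)$ is asymptotically Normal with mean $\sqrt{e_k}\,(\Sigma\theta)_k$ and variance 1. Thus $e_k$ is the Pitman efficiency of factor $k$ relative to the ordinary test. Write $\Lambda=\mathrm{diag}(\sqrt{e_k})$, and write $\mathrm{Id}$ for the identity matrix.

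### 5.2 A necessary and sufficient condition

Correlated Normal variables can be made independent by adding noise; see Li and Fithian (2021), who interpret the knockoffs of Barber and Candès (2015) in this way. Here that device gives only approximate independence. The main work in Proposition 4 is to correct it so that (1) holds exactly, for all subsets $S$ at once.

**Proposition 4.** *In the setting of §5.1, exact evidence factors with efficiencies $e_1,\ldots,e_K$, possibly randomized, exist if and only if*

$$\mathrm{Id}-\Lambda\Sigma\Lambda\quad\text{is positive semidefinite.} \tag{8}$$

*When (8) holds, they can be chosen so that, for every $I$, the $P$-values of the true hypotheses are independent and exactly uniform.*

**Proof.** *Necessity.* Take $\theta=0$ and pass to a subsequence along which $(D_1,\ldots,D_K)$ and $X$ converge jointly in distribution to $(D^*,X^*)$. The limiting $P$-values have uniform margins and satisfy (1) for continuous $\psi$. For any smooth $\varphi$ on the cube, both functions $c\sum p_k\pm\varphi(p)$ are nondecreasing when $c$ is large. Applying (1) to both shows that $\varphi$ has the same expectation as under independence. So $D^*$ is a standard Normal vector.

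Le Cam's third lemma (van der Vaart 1998, Theorem 6.6) says that the limit under $\theta$ is the null limit reweighted by the limiting likelihood ratio. Hence

$$E\{D^*\exp(\theta^TX^*-\theta^T\Sigma\theta/2)\}=\Lambda\Sigma\theta .$$

Both vectors have Normal margins, so we may differentiate at $\theta=0$ to obtain $E(D^*X^{*T})=\Lambda\Sigma$. The covariance matrix of $D^*-\Lambda X^*$ is then $\mathrm{Id}-\Lambda\Sigma\Lambda$, which proves (8).

*Sufficiency: an approximate solution.* Let $\xi$ equal $\Lambda X$ plus independent centered Normal noise with covariance $\mathrm{Id}-\Lambda\Sigma\Lambda$. For an integer $m$, let $B_k=\lceil m\{1-\Phi(\xi_k)\}\rceil\in\{1,\ldots,m\}$. For $A\subseteq\{1,\ldots,K\}$ and a full assignment $\mathbf z=(z_1,\ldots,z_I)$, define

$$d_A(b,\mathbf z)=m^{|A|}\Pr(B_k=b_k\text{ for all }k\in A\mid\mathbf Z=\mathbf z),\qquad g_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}d_{A'}.$$

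Write $d=d_{\{1,\ldots,K\}}$. Inclusion–exclusion gives the Hoeffding decomposition $d=1+\sum_{A\ne\emptyset}g_A$. Each $g_A$ is bounded in absolute value by $(1+m)^K$ and depends on $b$ only through the coordinates in $A$. For $k\in A$, it sums to zero over $b_k$, as is seen by pairing the terms $A'$ and $A'\cup\{k\}$.

For nonempty $A$, call the minimal nonempty subsets of $\Omega_i$ that are unions of $k$-cells for every $k\in A$ the *$A$-cells*. Let $\mathcal E_A$ average a function of $\mathbf z$ over the product of $A$-cells that contains $\mathbf z$. If $H_k$ holds for all $k\in A$, the distribution of $\mathbf Z$ is constant on each such product. In that case

$$E(F-\mathcal E_AF)=0\quad\text{for every function }F\text{ of }\mathbf Z. \tag{9}$$

*Sufficiency: a uniformly small error.* Let $Q(\mathbf z)=I^{-1}\sum_i x_i(z_i)x_i(z_i)^T$, and define, using the Frobenius norm,

$$\chi(\mathbf z)=\min\{1,\,(2-I^{1/4}\|Q(\mathbf z)-\Sigma_I\|)_+\},\qquad r_I(m)=\max_{A\ne\emptyset,\,b,\,\mathbf z}|\mathcal E_A(\chi g_A)|.$$

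We claim that $r_I(m)\to0$ for fixed $m$. There are finitely many $A$ and $b$, so fix them, and take any sequence of products of $A$-cells.

Under the uniform distribution on such a product, the $Z_i$ are independent. If $\bar Q$ is the mean of $Q$ under this distribution, then $\mathcal E_A\|Q-\bar Q\|=O(I^{-1/2})$. Let $\bar\chi$ be the value of $\chi$ with $\bar Q$ in place of $Q$. Then $\mathcal E_A|\chi-\bar\chi|=O(I^{-1/4})$, and so $\mathcal E_A(\chi g_A)=\bar\chi\,\mathcal E_Ag_A+o(1)$.

It remains to consider the indices at which $\bar\chi>0$, and along these $\bar Q\to\Sigma$. For $k\in A$, the $k$th coordinate of $x_i$ has mean zero on every $A$-cell. Hence the coordinates of $X$ in $A$ have mean zero, and their covariance matrix is the corresponding block of $\bar Q$. By the central limit theorem, $(\xi_k:k\in A)$ converges to a standard Normal vector. Therefore $\mathcal E_Ad_{A'}\to1$ for each $A'\subseteq A$, and $\mathcal E_Ag_A\to0$. This proves the claim.

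*Sufficiency: the exact correction.* Let $m\to\infty$ slowly enough that $\varepsilon=2^Kr_I(m)\to0$, and put

$$d'=1+\frac1{1+\varepsilon}\sum_{A\ne\emptyset}\{\chi g_A-\mathcal E_A(\chi g_A)\}. \tag{10}$$

For each $\mathbf z$, the average of $d'$ over $b$ is 1. Moreover,

$$(1+\varepsilon)\,d'\ \ge\ 1+\chi(d-1)\ \ge\ \chi d\ \ge\ 0 . \tag{11}$$

So, given $\mathbf Z$, we may draw $B'$ with probabilities $m^{-K}d'(b,\mathbf Z)$. Set $P_k=(B'_k-U_k)/m$, using new independent uniform variables $U_k$.

Suppose that $H_k$ holds for all $k\in S$. Summing (10) over the $b_k$ with $k\notin S$ removes every term with $A\not\subseteq S$. Taking the expectation over $\mathbf Z$ removes every remaining term in the sum, by (9). So $(B'_k:k\in S)$ is exactly uniform, and $(P_k:k\in S)$ is exactly uniform on the cube.

Finally, $\Pr(\chi=1)\to1$ when $\theta=0$, by Chebyshev's inequality, and for every $\theta$ by contiguity. By (11), $B'$ can then be coupled with $B$ so that they agree with probability tending to 1. When they agree, $|P_k-1+\Phi(\xi_k)|\le1/m$. Hence $D_k=\xi_k+o_p(1)$, and the factors have the required efficiencies. ■

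### 5.3 Nonnegatively correlated comparisons can be split without loss

By (8), every comparison can keep full efficiency if and only if $\Sigma=\mathrm{Id}$. Much less is needed to preserve the combined evidence.

**Corollary 1.** *In the setting of §5.1, suppose that all entries of $\Sigma$ are nonnegative, and let $v_1,\ldots,v_K>0$. There are exact evidence factors with efficiencies $e_k=v_k/(\Sigma v)_k$ such that, under every local alternative,*

$$\sum_k v_ke_k^{-1/2}D_k=v^TX+o_p(1).$$

**Proof.** For every $c\in\mathbb R^K$,

$$c^T(\Lambda^{-2}-\Sigma)c=\sum_{k<l}\Sigma_{kl}v_kv_l\,(c_k/v_k-c_l/v_l)^2\ge0,$$

so (8) holds. In the construction above, $v^T\Lambda^{-1}\xi$ equals $v^TX$ plus noise of variance $v^T(\Lambda^{-2}-\Sigma)v=0$. ■

### 5.4 The algorithm for control groups attains the bound

Return to §3 with bounded scores and all sensitivity parameters equal to 1, so that $\mu_i$ is the mean score in set $i$. Suppose that $\sum_{ij}(q_{ij}-\mu_i)^2/(I\rho)\to s^2>0$. Let $S_g$ be the total of $q_{ij}-\mu_i$ over group $g$, and set $\rho_0=1$. Under uniform assignment,

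$$\mathrm{cov}(S_g,S_h)/I\to s^2\{\rho_g1(g=h)-\rho_g\rho_h/N\}.$$

The ordinary comparison with group $k$ uses $S_0-S_k/\rho_k$. After division by $\sqrt I$, these contrasts have limiting covariances $s^2\{1+1(k=l)/\rho_k\}$. So (8) says that, for all $c$,

$$\Big(\sum_kc_k\sqrt{\frac{e_k\rho_k}{1+\rho_k}}\Big)^2\le\sum_kc_k^2\Big(1-\frac{e_k}{1+\rho_k}\Big).$$

By the Cauchy–Schwarz inequality, this is equivalent to

$$\sum_{k=1}^K\frac{\rho_k\,e_k}{1+\rho_k-e_k}\le1 . \tag{12}$$

Each local alternative is proportional to $\exp(I^{-1/2}\sum\beta_gS_g)$ for some $\beta$. Under it, the ordinary deviate for group $k$ has limiting mean $(\beta_0-\beta_k)s\sqrt{\rho_k/(1+\rho_k)}$.

Now consider $T_k$. By (6), it has mean zero whenever $\beta_0=\beta_k$. Differentiating at $\beta=0$ shows that, under uniform assignment,

$$\mathrm{cov}\Big(T_k,\sum\beta_gS_g\Big)=(\beta_0-\beta_k)\,\mathrm{cov}(T_k,S_0).$$

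The $T_l$ are uncorrelated and sum to $S_0$, so $\mathrm{cov}(T_k,S_0)=\mathrm{var}(T_k)\sim Is^2\rho_k/N$. By the proof of Proposition 2 and Le Cam's third lemma, $D_k$ has limiting mean $(\beta_0-\beta_k)s\sqrt{\rho_k/N}$. The algorithm of §3.3 therefore has efficiencies

$$e_k=\frac{1+\rho_k}{1+\rho}.$$

The $k$th term of (12) is then $\rho_k/\rho$, so (12) holds with equality. No factor can be made more efficient without making another less so.

With one control from each group, the algorithm has $e_k=2/(K+1)$, whereas dividing the matched sets equally in advance gives $1/K$. In this case (12) and convexity give $\sum e_k\le2K/(K+1)$. Measured by local efficiency, two such control groups are worth $4/3$ independent matched-pair studies, and no number of them is worth two.

## 6 Discussion

### 6.1 Summary

A matched design with one treated unit per set and $K$ control groups contains $K$ exact evidence factors, each relying on one control group. When the groups are alike, separating the evidence in this way preserves the design sensitivity and local power of the pooled analysis. For general permutation comparisons, (8) gives the asymptotic price of exact independence.

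### 6.2 Analyses with several factors

The methods developed for evidence factors now apply to control groups. For instance, Fisher's combination of the $K-r$ largest $P$-values tests for an effect while allowing any $r$ control groups to be biased without limit; see Benjamini and Heller (2008) and Karmakar and Small (2020). No such analysis protects against a large bias shared by every control group.

The selected pairs depend on $\Gamma_0$ and on random numbers, so the seed should be fixed in the study's protocol. Proposition 1 allows the $\Gamma_k$ to differ from $\Gamma_0$ and from one another. The guarantees about power take them to be equal, so Steps 1 and 2 are repeated as the common value changes.

### 6.3 What is not covered

The results concern sharp null hypotheses. Like conventional analyses, they regard the matched sets as fixed; see Pimentel and Huang (2024) for discussion of that convention. The scores in Proposition 3 require a specified alternative. Proposition 4 covers designs beyond those of §3, but its construction is not claimed to be computationally efficient, and it provides no sensitivity analysis for intermediate amounts of bias.
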